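\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,framed}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{myDef}{Definition}
\newtheorem{example}{Example}

\title{Maximal Information Propagation with Budgets:\\ A Proof by Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Zhang, Si, Wang and Zhao designed a scheme that shares a sponsor's budget among the agents who spread her information through a network. Their main theorem states that, when every layer has at least two agents, the scheme is individually rational and budget balanced, and an agent strictly loses by withholding invitations to the next layer. We give a short, self-contained proof based on the conservation of money. It holds for all parameters of the scheme and every processing order that the agents cannot influence, including the original random order. The argument extends to the variant for single agent layers, provided the sponsor has at least two neighbours. An example shows that the condition on the order cannot be dropped.
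\end{abstract}

\section{Introduction}

A sponsor who wants an advertisement or a survey to reach many people can pay its recipients to forward it. If her budget is fixed, every newcomer is another claimant on the same money, and those already informed may prefer to stay silent. The difficulty is to spend the whole budget while making silence costly.

Rewards for forwarding information have been studied in several settings. Pickard et al.~\cite{pickard} described the recursive rewards that won the DARPA balloon challenge. Emek et al.~\cite{emek} studied multi-level marketing, Babaioff et al.~\cite{babaioff} studied the relaying of Bitcoin transactions, and Li et al.~\cite{li} designed an auction in which buyers willingly invite their competitors. For a fixed budget, Shi et al.~\cite{shi} proposed the \emph{budget distribution scheme}, in which each invitation is paid for by the other agents in the inviter's layer. Their main result~\cite[Theorem~2]{shi} is the subject of this paper.

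Later work on fixed budgets has introduced other mechanisms. Chen and Li~\cite{chen} analysed a market with lotteries, Gu et al.~\cite{gu} gave a rule that shares a reward exactly over a tree, and Zheng et al.~\cite{zheng} obtained guarantees against Sybil attacks with asymptotic budget balance. The only earlier proof we know of the theorem of Shi et al.\ is their own.

That proof establishes bounds for a general family of schemes, computes layer totals to place the algorithm in the family, and treats the last layer separately. It then argues that a new invitation adds a positive payment to the inviter's reward. This last step leaves something out: the new invitation also drains the accounts that pay for her later invitations.

We avoid weighing these two effects by looking at the money that the inviter does \emph{not} take. If she withholds invitations, each of her peers keeps more, and her competitors take at least as much from that peer. So less is left for her. Our contributions are the following.
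\begin{itemize}
\item We prove the main theorem of~\cite{shi} from this observation, for any processing order independent of the agents' choices. The proof needs no auxiliary theorem, no layer totals and no summation of a series, and it treats all withheld edges at once.
\item We extend the proof to the rule for single agent layers~\cite[Theorem~3]{shi}, under the same condition on the order and the original assumption of at least two agents in the first layer.
\item We show that processing invitees by their arrival times can reward both withholding and delay. Processing invitations by their own sending times rewards neither, when the other agents' times are held fixed.
\end{itemize}

Section~2 recalls the model and the scheme. Section~3 shows the idea on an example, and Section~4 gives the proof. Section~5 deals with single agent layers and timing, and Section~6 concludes.

\section{The Model}

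The model and the scheme are those of~\cite{shi}. A network is a finite directed acyclic graph $G=(N,E)$ with a sponsor $S$ and at least one other agent, all reachable from $S$. The sponsor has a budget $\mathcal{B}>0$. For $l\geq 1$, the agents at distance $l$ from $S$, if there are any, form the \emph{layer} $L_l$. We call an edge from $L_l$ to $L_{l+1}$ an \emph{invitation}. As in~\cite[Section~3]{shi}, an agent's other outgoing edges are discarded once the layers are known.

A mechanism pays a reward $r_i(G)$ to each agent $i\neq S$, and the sponsor keeps the rest of the budget. Agent $i$ may \emph{withhold} a set $e$ of her outgoing edges. The resulting network $G'_e$ is obtained by deleting $e$ and all agents who become unreachable.

\begin{myDef}
A mechanism is \textbf{individually rational} (IR) on $G$ if no reward is negative and the rewards total at most $\mathcal{B}$. It is \textbf{budget balanced} (BB) on $G$ if they total exactly $\mathcal{B}$.
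\end{myDef}

\begin{myDef}
A mechanism is \textbf{propagation incentive compatible} (PIC) on $G$ if
\[ r_i(G)\geq r_i(G'_e) \]
for every agent $i\neq S$ and every set $e$ of her outgoing edges. It is \textbf{strongly propagation incentive compatible} (SPIC) on $G$ if, in addition, the inequality is strict whenever $e$ contains an invitation.
\end{myDef}

The requirement that $e$ contain an invitation is left implicit in~\cite{shi}. It is necessary, because withholding nothing, or only discarded edges, does not change the reward under the scheme.

In the scheme, each agent has a \emph{base} account and a \emph{bonus} account, called $V_b$ and $V_h$ in~\cite{shi}. There are two parameters $\alpha,\beta\in(0,1)$.\footnote{We follow the distribution algorithm and Example~2 of~\cite{shi}. The layer totals in Equation~(2) of that paper correspond to exchanging $\beta$ and $1-\beta$. Since $\beta$ is arbitrary, our results cover both conventions.}

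\begin{framed}
\noindent\textbf{Budget Distribution Scheme (Shi et al.)}

\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Input:} a network $G$, a budget $\mathcal{B}$ and a processing order.
\begin{enumerate}
\item Put $\mathcal{B}/|L_1|$ in the base of each agent of $L_1$. All other accounts start at zero.
\item In \emph{stage} $l=1,2,\dots$, go through the invitations $(p,j)$ with $p\in L_l$ in the processing order. Each one \emph{charges} every $k\in L_l\setminus\{p\}$ at rate $\alpha$, as follows.
\begin{enumerate}
\item Agent $p$ takes a fraction $\alpha$ of the current base of $k$.
\item A fraction $\beta$ of this amount goes to the bonus of $p$, and the rest goes to the base of $j$.
\end{enumerate}
\end{enumerate}
\noindent\textsc{Output:} for each agent, the sum of her two accounts.
\end{framed}

By a \emph{fixed order} we mean a linear order on all possible edges, used for both $G$ and $G'_e$. Shi et al.\ go through the invitees in random order and, for each invitee, through her inviters. This is a lottery over fixed orders: draw a random order of all agents, and sort the edges first by invitee and then by inviter, say by index. A uniform draw induces independent uniform orders on the layers of both $G$ and $G'_e$. Our results hold for each draw, and therefore also in expectation.

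\section{A Starter Example}

A small network shows both the difficulty and the way around it.

\begin{example}\label{ex:start}
Let $L_1=\{A,B,C\}$, $L_2=\{X,Y,Z\}$, $\mathcal{B}=96$ and $\alpha=\beta=\frac12$. The invitations, in processing order, are $AX$, $BX$, $CX$, $AY$, $AZ$. Table~\ref{tab:run} runs the scheme with and without $AX$. Agent $A$ receives $8+22=30$ in the first run and $8+12=20$ in the second.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{$A$ sends $AX$} & \multicolumn{2}{c}{$A$ withholds $AX$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Step & Bases of $A,B,C$ & Bonus of $A$ & Bases of $A,B,C$ & Bonus of $A$\\
\midrule
start & $32,32,32$ & $0$  & $32,32,32$ & $0$\\
$AX$  & $32,16,16$ & $16$ & $32,32,32$ & $0$\\
$BX$  & $16,16,8$  & $16$ & $16,32,16$ & $0$\\
$CX$  & $8,8,8$    & $16$ & $8,16,16$  & $0$\\
$AY$  & $8,4,4$    & $20$ & $8,8,8$    & $8$\\
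$AZ$  & $8,2,2$    & $22$ & $8,4,4$    & $12$\\
\bottomrule
\end{tabular}
\caption{The accounts after each step of Example~\ref{ex:start}.}
\label{tab:run}
\end{table}

The invitation $AX$ pays $A$ a bonus of $16$, but it cuts her later earnings from $12$ to $6$. So it is not enough to know that each invitation earns a positive payment. That reasoning, used in~\cite{shi}, settles only the case where the withheld invitations come after all those that the agent sends.

Now follow the $32$ units that $B$ starts with. When $A$ withholds $AX$, the amount that $B$ keeps rises from $2$ to $4$, and the amount that $C$ takes from $B$ rises from $8$ to $16$. Both changes have the same sign, and $A$ takes only what remains.

\section{A General Proof}

The same bookkeeping works on every network. The following statement contains Theorem~2 of~\cite{shi}, where the assumption on the layers appears in a footnote. We assume nothing about the layers of $G'_e$.

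\begin{thm}\label{thm:main}
For all $\alpha,\beta\in(0,1)$ and every fixed order, the budget distribution scheme is IR, BB and PIC on every network. It is SPIC on every network in which each layer has at least two agents.
\end{thm}

\begin{proof}
For IR and BB, the accounts start nonnegative with total $\mathcal{B}$, and a charge only moves part of one account into others.

For PIC, let $i\in L_l$ withhold some edges. No path from $S$ of length at most $l$ uses them. Hence the first $l$ layers are unchanged, and so is the base $b_k$ with which each $k\in L_l$ enters stage $l$. The invitations of that stage are the edges from $L_l$ to agents outside these layers, so the stage runs through the same list with the withheld invitations struck out. The base of $i$ is charged by the same invitations as before, and later stages do not touch her accounts. Thus only her bonus can change, and only if she withholds an invitation. Suppose that she does.

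Fix $k\in L_l\setminus\{i\}$. In stage $l$, let $T_k$ be the part of $b_k$ taken by $i$, let $K_k$ be the part kept by $k$, and let $O_k$ be the part taken by the other agents. Then
\begin{equation}\label{eq:conserve}
T_k=b_k-K_k-O_k .
\end{equation}
After $t$ charges, the base of $k$ is $(1-\alpha)^t b_k$. When $i$ withholds, $k$ is charged fewer times, so $K_k$ does not fall, and it rises if $b_k>0$. Each charge on $k$ by another agent is preceded by no more charges than before, so $O_k$ does not fall. By~\eqref{eq:conserve}, $T_k$ does not rise, and it falls if $b_k>0$. The bonus of $i$ is $\beta\sum_k T_k$, which proves PIC.

For SPIC, suppose that each layer has at least two agents. Then such a $k$ exists, and $b_k>0$ by induction on the layers: the bases in $L_1$ start positive, a charge never empties a positive base, and every later agent receives an invitation that charges someone in the preceding layer.
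\end{proof}

The formula $(1-\alpha)^t b_k$ is immediate from the scheme and already appears in~\cite{shi}. What shortens the argument is to apply it to $K_k$ and $O_k$, and to obtain $T_k$ by subtraction.

\section{Practical Issues}

Shi et al.\ also consider layers with one agent and the timing of invitations. Equation~\eqref{eq:conserve} applies to both. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Single Agent Layers}

An agent alone in her layer has nobody to charge. Assuming $|L_1|\geq 2$, Shi et al.\ let her charge earlier layers instead. Call an agent a \emph{leaf} if she sends no invitation. The \emph{extended scheme} uses the following rule in every stage $l$ with $L_l=\{p\}$.

\begin{framed}
\noindent\textbf{Rule for a Single Agent Layer (Shi et al.)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item[(a)] If $L_1\cup\dots\cup L_{l-1}$ contains leaves, each invitation of $p$ charges each of these leaves at rate $\alpha$.
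\item[(b)] Otherwise, let $h<l$ be the largest index with $|L_h|\geq 2$, and let $q=l-h-1$. Each invitation of $p$ charges each agent of $L_h$ at rate $\alpha/(2^q|L_h|)$.
\end{enumerate}
\noindent The amounts taken are divided between $p$ and her invitee as before.
\end{framed}

In~\cite{shi}, the payers in (b) are described as the parents of the nearest ancestor of $p$, possibly $p$ herself, that has several parents. Since there are no earlier leaves, this ancestor is the only agent of $L_{h+1}$, and her parents are all of $L_h$. The worked example there uses $q=l-h$; the proof below applies to either value. Its last step follows Shi et al.\ in comparing the rates in (a) and (b).

\begin{thm}\label{thm:single}
For all $\alpha,\beta\in(0,1)$ and every fixed order, the extended scheme is IR, BB and SPIC on every network with $|L_1|\geq 2$.
\end{thm}

\begin{proof}
IR and BB hold as before. Every invitation now charges someone in the inviter's layer or an earlier one. So, by the same induction, all bases in the first $l$ layers are positive at the start of stage $l$.

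Let $i\in L_l$ withhold a set $e$. If $e$ contains no invitation, then no shortest path from $S$ is lost and the scheme runs as before. Suppose that $e$ contains one. The earlier stages, and the payers and rate in stage $l$, are determined by the first $l$ layers and the invitations between them, so they are unchanged. The argument from~\eqref{eq:conserve} therefore applies to each agent $k$ whom $i$ charges, with $b_k$ her base at the start of stage $l$ and with that stage's rate in place of $\alpha$. Hence $i$ ends stage $l$ with the same base and a strictly smaller bonus.

Later stages can affect $i$ only by charging her base. If they never do so in $G$, we are done. Otherwise, since she is not a leaf in $G$, they do so only under (b), with $h=l$. In that case $|L_l|\geq 2$, and $L_{l+1}$ consists of one agent $x$, invited by all of $L_l$. So $(i,x)$ is the only invitation of $i$. Withholding it preserves every layer and every other invitation, because $x$ has another inviter, but it makes $i$ a leaf. Each later invitation that charged her under (b), at a rate below $\alpha$, now charges her under (a) at rate $\alpha$. Her final base is therefore no larger in $G'_e$ than in $G$.
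\end{proof}

\subsection{Time Efficiency}

A mechanism is \emph{time efficient} if no agent gains by postponing her invitations while all other sending times stay fixed. To obtain this property, Proposition~4 of~\cite{shi} processes the invitees in order of arrival. If an agent arrives when she is first informed, this is not a fixed order, and it can be manipulated.

\begin{example}\label{ex:time}
In Example~\ref{ex:start}, let $AX$, $AY$, $AZ$, $BX$, $CX$ be sent at times $1,2,3,5,6$. Process the invitees by arrival, and the inviters of each invitee by sending time. This gives the order in Table~\ref{tab:run}, so $A$ receives $30$.
\begin{itemize}
\item If $A$ withholds $AX$, then $X$ arrives last and the order becomes $AY$, $AZ$, $BX$, $CX$. Her base is still $8$ and her bonus is $16+8$, so she receives $32$.
\item If $A$ postpones $AX$ to time $4$, the order becomes $AY$, $AZ$, $AX$, $BX$, $CX$. Her bonus is $16+8+4$, so she receives $36$.
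\end{itemize}
With this ordering rule the scheme is neither PIC nor time efficient.
\end{example}

The condition on the order therefore cannot be dropped from Theorem~\ref{thm:main}. The trouble in Example~\ref{ex:time} is that $AX$ pulls the invitations of $B$ and $C$ forward with it. This is avoided if each invitation is placed by its own time.

\begin{proposition}
Suppose that each stage processes its invitations by sending time, with ties broken by a fixed order, and that withholding or postponing an edge does not change the time of any other edge. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:single} hold. Moreover, the scheme is time efficient, and so is the extended scheme when $|L_1|\geq 2$.
\end{proposition}

\begin{proof}
Given the times, the order is fixed, so both theorems apply. Now let $i\in L_l$ postpone some invitations. Earlier stages are unchanged. Who charges whom, and at what rate, depends only on the network, so the final base of $i$ and every $K_k$ are unchanged too. In stage $l$, each charge on $k$ by another agent is preceded by no more charges than before. Hence $O_k$ does not fall, and by~\eqref{eq:conserve} the bonus of $i$ does not rise.
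\end{proof}

\section{Conclusions}

We have proved the main theorem of Shi et al.\ by using the conservation of money twice. Applied to all accounts together, it gives budget balance. Applied to the base of one peer, it gives the incentive to invite, for any processing order that the agents cannot influence. The same identity handles single agent layers when the sponsor has at least two neighbours, and it handles delays when invitations are processed by sending time.

Our results concern deviations by a single agent with a single identity. It would be interesting to know whether similar bookkeeping gives useful bounds on the gains from collusion or from false identities.

\end{document}
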